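# Distribution-Free Validity of the Minimum Sample Size for Estimation of Poisson Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exact minimum sample size for a Poisson parameter, under the mixed absolute or relative error criterion, remains valid when each observation is any sum of independent terms in $[0,1]$. For a small relative margin $\varepsilon_r$ it does, without a single extra sample, as long as the error probability $\delta$ is at least $(C\varepsilon_r)^{3/(2\varepsilon_r)}$. This threshold is sharp up to the constant $C$. Below it, the answer depends on the arithmetic nature of $\varepsilon_r$. Validity persists for all smaller $\delta$ if $1/\varepsilon_r$ is an integer, and for all sufficiently small $\delta$ unless $\varepsilon_r$ is a Liouville number. It fails at arbitrarily small $\delta$ for a residual set of margins.

## 1 Introduction

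Let $\widehat\lambda_n$ be the average of $n$ independent samples with mean $\lambda$. For Poisson samples, Chen [3] showed how to compute exactly the smallest $n$ such that
$$\Pr\{|\widehat\lambda_n-\lambda|<\varepsilon_a\ \text{ or }\ |\widehat\lambda_n-\lambda|<\varepsilon_r\lambda\}>1-\delta \tag{1}$$
for every $\lambda$ in a given range. We write $n_P(\varepsilon_a,\varepsilon_r,\delta)$ for this number when the range is $(0,\infty)$. The method was extended to other one-parameter families in [4].

An exact sample size leaves no room for error in the model. Counts, however, are often weighted, or pooled from strata with unequal exposures. Let $\mathscr S$ be the class of finite sums of independent terms, each of which either takes values in $[0,1]$ or is compound Poisson with jumps in $[0,1]$. Our question is this:

*Does the minimum sample size for a Poisson parameter guarantee (1) for every distribution in $\mathscr S$?*

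The Poisson law has the largest variance in $\mathscr S$ for a given mean, but coverage also depends on where the atoms fall. For terms taking only the values 0 and 1, the comparison follows from Hoeffding's theorem [10]. For general terms, Bentkus [1] bounds a tail by $e$ times a binomial tail and describes the exact constant as a very difficult problem. Fan, Grama and Liu [7] give tail bounds that are sharp up to a factor $1+o(1)$. Pinelis [13] finds scaled Poisson laws to be exactly extremal for moments. None of these results settles the question, which allows no loss and involves both tails at once. Nonomiya's counterexample [12] to the conservativeness of the Fay–Feuer interval shows that unequal weights can destroy a Poisson guarantee.

We answer the question for small $\varepsilon_r$. Section 2 treats the mixed criterion, and Section 3 treats each of the two margins alone. Section 4 shows where validity breaks down, and Section 5 concludes. The longer proofs are in the Appendices.

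We denote by $K_x$ a Poisson variable with mean $x$, and put $p_k(x)=\Pr\{K_x=k\}$. A number $\varepsilon$ is a Liouville number if, for every $k$, there are integers $l$ and $j\ge2$ with $0<|\varepsilon-l/j|<j^{-k}$. Such numbers are transcendental and form a null set.

## 2 Control of Absolute Error or Relative Error

Define
$$Q(\mu,\varepsilon)=\sup_{x>0}\Pr\{|K_x-x|\ge\varepsilon\max(\mu,x)\},\qquad M(\mu,\varepsilon)=\sup_{S\in\mathscr S}\Pr\{|S-\mathbb ES|\ge\varepsilon\max(\mu,\mathbb ES)\}.$$
Clearly $Q\le M$. The first supremum is attained, and [3] reduces it to finitely many evaluations. The sample size $n_P$ is the least $n$ with $Q(n\varepsilon_a/\varepsilon_r,\varepsilon_r)<\delta$. The quantity $M$ is the best possible right-hand side in the two-sided multiplicative Chernoff bound.

**Theorem 1.** *For every $c_0>0$ there exist $\varepsilon_0,C_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^2\mu\ge c_0$, then $M(\mu,\varepsilon)=Q(\mu,\varepsilon)$ unless both of the following hold:*

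(i) $e^{-\varepsilon^3\mu/3}\le C_0\varepsilon$;

(ii) $0<j\varepsilon-\lceil2\varepsilon\mu\rceil<\min\{\varepsilon,e^{-\varepsilon^3\mu/6}\}$ *for some integer $j$.*

Appendix A contains the proof. For sample sizes we obtain the next result, which is derived in Appendix B.

**Theorem 2.** *For every $\delta_0\in(0,1)$ there exist $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon_a<1$, $0<\varepsilon_r\le\varepsilon_0$ and $0<\delta\le\delta_0$. Assume one of these conditions:*

(a) $\delta\ge(C\varepsilon_r)^{3/(2\varepsilon_r)}$;

(b) *$1/\varepsilon_r$ is an integer;*

(c) *$\varepsilon_r$ is not a Liouville number, and $\delta$ is below a positive bound depending on $\varepsilon_r$.*

*Then (1) holds for every $n\ge n_P(\varepsilon_a,\varepsilon_r,\delta)$ and all independent $X_1,\dots,X_n\in\mathscr S$, where $\lambda=\mathbb E\widehat\lambda_n$.*

For example, suppose that independent Poisson strata with means $\lambda_j$ are sampled $n_j\ge n_P$ times each. Then $n_P\sum_j\widehat\lambda_j$ is a sum of Poisson variables with weights at most 1, so it is distributed as a sum of $n_P$ independent members of $\mathscr S$. Under the hypotheses of Theorem 2, the estimate $\sum_j\widehat\lambda_j$ of $\sum_j\lambda_j$ therefore meets the criterion, however many strata there are.

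## 3 Control of Absolute Error Alone or Relative Error Alone

Over $\mathscr S$, the two pure criteria also lead to the mixed Poisson problem.

**Theorem 3.** *Let the samples be independent copies of a variable ranging over the members of $\mathscr S$ with mean in $[a,b]$. The minimum sample size for absolute error $\varepsilon$ is $n_P(\varepsilon,\varepsilon/b,\delta)$. For relative error $\varepsilon$ and $a>0$ it is $n_P(a\varepsilon,\varepsilon,\delta)$. In each case the arguments of $n_P$ are assumed to satisfy the hypotheses of Theorem 2.*

To see this, note that on $[a,b]$ the criterion coincides with (1), so $n_P$ samples suffice by Theorem 2. If $n<n_P$, then (1) fails for some Poisson mean $\lambda$. Put $\lambda_0=\varepsilon_a/\varepsilon_r$, which is an endpoint of $[a,b]$. Take $X=K_\lambda+\lambda_0-\lambda$ if $\lambda\le\lambda_0$, and $X=(\lambda_0/\lambda)K_\lambda$ otherwise. Then $X\in\mathscr S$ has mean $\lambda_0$ and the same coverage probability as $K_\lambda$.

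## 4 Failure at Extreme Confidence Levels

The exception in Theorem 1 does occur. Call $(\varepsilon_r,\delta)$ *exceptional* if, for some $\varepsilon_a\in(0,1)$, (1) fails at $n=n_P$ for independent copies of a sum of two independent Poisson variables with weights in $(0,1)$.

**Theorem 4.** (a) *For every large integer $j$ and every $\varepsilon_r>1/j$ close enough to $1/j$, there is an exceptional pair $(\varepsilon_r,\delta)$ with*
$$(\varepsilon_r/9)^{3/(2\varepsilon_r)}\le\delta\le e^{-1/\varepsilon_r}.$$

(b) *There exist $\varepsilon_1>0$ and a dense $G_\delta$ subset of $(0,\varepsilon_1)$, each point $\varepsilon_r$ of which belongs to exceptional pairs with arbitrarily small $\delta$.*

The proof is in Appendix C. Part (a) shows that the threshold in Theorem 2(a) is sharp up to $C$, and that Theorem 2(b) does not survive an arbitrarily small increase of the margin. Part (b) shows that Liouville numbers cannot all be admitted in Theorem 2(c).

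## 5 Conclusion

For small relative margins, the exact Poisson sample size under the mixed criterion is also the exact sample size for all sums of independent terms in $[0,1]$. An exception requires both an extreme confidence level and a margin lying just above a rational number. Our argument uses subsequences and gives no numerical value of $\varepsilon_0$, so it does not certify any particular margin.

## A Proof of Theorem 1

Suppose that the theorem fails for some $c_0$. Then there is a sequence of pairs $(\mu,\varepsilon)$ with $\varepsilon\to0$, $\varepsilon^2\mu\ge c_0$ and $M>Q$, along which either $e^{-\varepsilon^3\mu/3}/\varepsilon\to\infty$ or (ii) always fails.

All asymptotic notation refers to this sequence. Inequalities are asserted for its late terms, and we pass to subsequences freely. The letters $c,C$ denote positive constants. Lemmas 2–6 use only $\varepsilon\to0$ and $\varepsilon^2\mu\ge c_0$.

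The proof first shows that a sum which beats every Poisson law lies almost on a lattice (Lemmas 1–10). It then compares such a sum exactly with a neighbouring Poisson law.

Define
$$t=\varepsilon\mu,\qquad T(x)=\max(t,\varepsilon x),\qquad L=\lceil2t\rceil,\qquad\vartheta=L-2t,$$
$$H(y)=(1+y)\ln(1+y)-y,\qquad P(y)=\frac{e^{-\mu H(y/\mu)}}{\sqrt{2\pi\mu}},\qquad P_\pm=P(\pm t).$$
Both $\mu^{-1/2}$ and $1/t$ are $O(\varepsilon)$. The series of $H$ and Stirling's formula give
$$P_-/P_+=e^{-\varepsilon^3\mu/3+O(\varepsilon^5\mu)},\qquad P_-/P_+\le e^{-\varepsilon^3\mu/3},\tag{2}$$
$$p_k(x)\sim P_\pm\quad\text{if }x=\mu+O(1/\varepsilon)\text{ and }k=x\pm t+o(1/\varepsilon).\tag{3}$$

A finite sum $S=\sum_iw_iB_i$ is called *admissible* if $0<w_i\le1$, the $B_i$ are independent Bernoulli variables with means $q_i\in(0,1)$, and $m=\mathbb ES\le\mu$. For such a sum put
$$\alpha=m-t,\qquad\beta=m+t,\qquad\mathcal E=\{S\notin(\alpha,\beta)\},\qquad R=\Pr(\mathcal E),$$
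$$v_i=q_i(1-q_i),\qquad I=\{i:w_i>\tfrac12\},\qquad N=\sum_IB_i,\qquad\nu=\mathbb EN,\qquad V=\operatorname{Var}N.$$
Its variance deficit is
$$D=\mu-\operatorname{Var}S=\mu-m+\sum_i\big[q_i^2w_i^2+q_iw_i(1-w_i)\big].$$
This formula yields
$$\sum_Iq_i^2\le4D,\qquad\sum_I(1-w_i)q_i\le2D,\qquad\nu=\mu+O(D),\qquad V=\mu+O(D).\tag{4}$$

**Lemma 1.** *There are an admissible sum with $R>Q$ and a number $\Lambda$ such that $\Pr\{\mathcal E\mid B_i=1\}-\Pr\{\mathcal E\mid B_i=0\}=\Lambda w_i$ for all $i$.*

**Proof.** Take a member of $\mathscr S$ whose error probability exceeds $Q$. If its mean exceeds $\mu$, scale it down to mean $\mu$. A compound Poisson term is a limit in total variation of sums of independent $[0,1]$-valued terms with the same total mean, so we may assume that all terms lie in $[0,1]$.

Every law on $[0,1]$ is a mixture of laws with the same mean and at most two atoms (compare [9]). We may therefore take two-point terms, and shift their lower atoms to 0.

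Now fix the $w_i$ and $m$, and maximize $R$ over the $q_i\in[0,1]$ subject to $\sum w_iq_i=m$. Delete the terms with $q_i\in\{0,1\}$, which leaves $S-m$ unchanged. The stated identity is the Lagrange condition for the remaining terms. $\square$

Let $G(z)=\mathbb Ee^{z(S-m)}$ and $G_0(z)=\exp(\mu(e^z-1-z))$.

**Lemma 2.** *For every admissible sum and complex $|z|\le4$,*
$$G(z)/G_0(z)=1-Dz^2/2+O\big((D|z|^3+D^2|z|^4)e^{CD|z|^2}\big).$$
*For real $z$ with $|z|\le c$, we have $G(z)\le G_0(z)e^{-Dz^2/3}$.*

**Proof.** With $y_i=q_i(e^{w_iz}-1)$, the ratio equals
$$e^{-(\mu-m)(e^z-1-z)}\prod_i(1+y_i)e^{-y_i}\exp\big(q_i[e^{w_iz}-1-w_i(e^z-1)]\big).$$
Split $\mu-m$ into parts of size at most 1. Since $0\le w_i-w_i^j\le(j-1)w_i(1-w_i)$, the ratio is a product of factors $1+a_j$, where $a_j=-d_jz^2/2+O(d_j|z|^3)$, $0\le d_j\le1$ and $\sum d_j=D$. Now use $|\prod(1+a_j)-1-\sum a_j|\le(\sum|a_j|)^2e^{\sum|a_j|}$, and $1+a_j\le e^{a_j}$ in the real case. $\square$

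**Lemma 3.** *Suppose that $\varepsilon^2D\to0$ and $|y|\le3t$. Put $\theta=\ln(1+y/\mu)$, $z=\theta+\mathrm iu$ and*
$$J_\psi=\frac1{2\pi}\int_{-\pi}^\pi(G(z)-G_0(z))e^{-zy}\psi(z)\,du.$$
*If $\psi(z)=O(|z|^j)$ with $j\in\{0,1\}$, then $J_\psi=O(D\varepsilon^{2+j})P(y)$. If $\psi(z)=1/z+O(1)$, then $J_\psi=-D(\theta/2+o(\varepsilon))P(y)$.*

**Proof.** We have $G_0(z)e^{-zy}=\sqrt{2\pi\mu}\,P(y)\exp((\mu+y)(e^{\mathrm iu}-1-\mathrm iu))$. The last factor has modulus at most $e^{-c\mu u^2}$, and tends to $e^{-v^2/2}$ at $u=v/\sqrt\mu$. Moreover $|z|\le C\varepsilon(1+|v|)$ and $D=o(\mu)$. Insert Lemma 2 and integrate over $v$. In the second case the main term is $-Dz/2$. Its part $-D\mathrm iu/2$ contributes $o(D\mu^{-1/2})P(y)$, since the Gaussian limit is even. $\square$

Define $\sigma_\pm\ge0$ by
$$P_+\sigma_+=\mathbb E[S-\beta+1;\ \beta-1<S<\beta],\qquad P_-\sigma_-=\mathbb E[\alpha+1-S;\ \alpha<S<\alpha+1].$$
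The next lemma separates these lattice terms by smoothing, in the manner of Esseen [6].

**Lemma 4.** *There is $\Psi=\Psi(\mu,\varepsilon)$ such that, whenever $\varepsilon^2D\to0$,*
$$R=\Psi-(\tfrac12+o(1))\varepsilon D(P_++P_-)-P_+\sigma_+-P_-\sigma_-+o(P_+).$$
*If $\varepsilon^2\mu\to\infty$, then $\Psi\sim(P_++P_-)/\varepsilon$.*

**Proof.** Let $U$ be uniform on $[0,1]$ and independent of $S$. With $\theta=\ln(1+\varepsilon)$, Laplace inversion gives
$$\Pr\{S\ge\beta\}+P_+\sigma_+=\Pr\{S+U\ge\beta\}=\frac1{2\pi}\int_{\mathbb R}G(z)e^{-zt}\frac{e^z-1}{z^2}\,du.$$
Let $\Psi_+$ be the same integral over $[-\pi,\pi]$ with $G_0$ in place of $G$. By Lemma 3, the range $|u|\le\pi$ contributes $\Psi_+-(\frac12+o(1))\varepsilon DP_+$.

Exponential tilting by $\theta$ changes each $v_i$ by a factor $1+O(\varepsilon)$. Hence Lemma 2 and Jensen's inequality give
$$|G(z)|\le G(\theta)e^{-\frac12\sum_Iv_i(1-\cos w_iu)}\le G_0(\theta)\sum_I\frac{v_i}Ve^{-V(1-\cos w_iu)/2}.$$
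For each $i$, split the range $|u|>\pi$ according to the intervals $|w_iu-2\pi j|\le\pi$. The part $j=0$ is exponentially small in $\mu$. For $j\ne0$ we have $|z|\ge\pi|j|$ and
$$|e^z-1|\le C\big(\varepsilon+|u-2\pi j/w_i|+\sqrt{|j|(1-w_i)}\big).$$
Summing over $j$ and averaging over $i$ with (4) bounds this range by $CP_+(\varepsilon+\sqrt{D/\mu})=o(P_+)$.

The lower tail is treated in the same way, using $S-U$, $\theta=\ln(1-\varepsilon)$ and the kernel $-(1-e^{-z})/z^2$. Put $\Psi=\Psi_++\Psi_-$. If $\varepsilon^2\mu\to\infty$, the substitution $u=v/\sqrt\mu$ and dominated convergence give $\Psi_\pm\sim P_\pm/\varepsilon$. $\square$

By binomial approximation, Lemmas 4 and 5 also apply to $S=hK_x$ with $0<h\le1$ and $hx\le\mu$. These variables have $R\le Q$, because $t/h\ge T(x)$. Put
$$\varphi=\min\{P_-/P_+,\ (1+P_-/P_+)/4\}.$$

**Lemma 5.** *We have $Q\ge\Psi-(\vartheta\varphi+o(1))P_+$. If $R\ge Q$, then $D=O(1/\varepsilon)$.*

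**Proof.** Take $s\in\{0,\vartheta/2\}$ and $h=t/(t+s)$. Choose $x\in(\mu/h-1,\mu/h]$ such that $k=x+t+s$ is an integer. For $S=hK_x$ we have $\varepsilon D=s+o(1)$, $\beta=hk$ and $\alpha=h(k-L+\vartheta-2s)$. By (3), $\sigma_+=o(1)$ and $\sigma_-=\vartheta-2s+o(1)$. Lemma 4, with the better of the two choices of $s$, gives the first claim.

In view of Lemma 4, the second claim follows once $\varepsilon^2D\to0$. If $\varepsilon^2\mu$ has a finite limit, apply the central limit theorem to $(S-m)/\sqrt\mu$ and to $K_\mu$. The inequality $R\ge\Pr\{|K_\mu-\mu|\ge t\}$ then forces $D/\mu\to0$, as required.

If $\varepsilon^2\mu\to\infty$, tilt by $\theta=\ln(1+\varepsilon)$. Lemma 2 gives
$$\Pr\{S\ge\beta\}\le\sqrt{2\pi\mu}\,P_+e^{-\varepsilon^2D/4}\,\widetilde{\mathbb E}[e^{-\theta(S-\beta)};S\ge\beta].$$
For $D\le\mu/2$, the Berry–Esseen theorem bounds the tilted expectation by $(1+o(1))/(\varepsilon\sqrt{2\pi(\mu-D)})$. For $D>\mu/2$, bound it by 1. The lower tail is handled likewise. In both cases $R\le(1+o(1))e^{-\varepsilon^2D/5}\Psi$. Since $Q\ge(1-o(1))\Psi$, we get $\varepsilon^2D\to0$. $\square$

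Write $F_x(k,l)=\Pr\{K_x\le k\}+\Pr\{K_x\ge l\}$. Let $x(k)=\min\{k-t,k/(1+\varepsilon)\}$, the solution of $x+T(x)=k$, and put $W_l(k)=F_{x(k)}(k-l,k)$.

**Lemma 6.** *Suppose that $P_-/P_+\to0$, $l\in\{L,L+1\}$ and $k=\mu+t+O(1/\varepsilon)$. Then*
$$W_l(k+1)-W_l(k)=\big[x(k+1)-x(k)-1+\varepsilon/2+o(\varepsilon)\big]P_+.$$
*This difference is always $O(\varepsilon P_+)$. It is positive if $k+1\le\mu+t$ and negative if $k\ge\mu+t$.*

**Proof.** Use the identity
$$\Pr\{K_y\ge k+1\}-\Pr\{K_x\ge k\}=\int_x^yp_k(u)\,du-p_k(x)$$
with $x=x(k)$ and $y=x(k+1)=x+1+O(\varepsilon)$. Here $p_k(u)/p_k(x)=1+\varepsilon(u-x)+o(\varepsilon)$, and $p_k(x)\sim P_+$. By the same identity, the lower tail changes by $O(\varepsilon P_-)$. $\square$

From now on $S$ is the sum given by Lemma 1, so that $D=O(1/\varepsilon)$. Let $\chi_i$ be the indicator of $i\in I$, and define
$$w=\frac1V\sum_Iv_iw_i,\qquad r_i=w_i-w\chi_i,\qquad Z=\sum_ir_i(B_i-q_i)=S-m-w(N-\nu),$$
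$$\tau^2=\sum_ir_i^2v_i,\qquad\omega=\max_i|r_i|,\qquad\gamma=\varepsilon\sum_Iq_i^2.$$
Thus $\tau$ and $\omega$ measure how far $S$ is from a lattice, and $\gamma$ measures how far $N$ is from a Poisson variable. The value $w$ minimizes $\tau^2$. We have $\tau^2\le D$, $\omega\le\frac12$, $\gamma=O(1)$ and $0\le1-w=O(1/t)$.

Let $k_+$ be an integer nearest to $\nu+t/w$, and let $k_-=k_+-L$. Then $k_\pm=\nu\pm t+O(1)$. Put
$$p=p_{k_+}(\nu)\sim P_+,\qquad\rho=p_{k_-}(\nu)/p\sim P_-/P_+,\qquad F(k,l)=\Pr\{N\le k\}+\Pr\{N\ge l\}.$$

**Lemma 7.** *Let $N^*$ be $N$ with at most two terms omitted.*

(a) *Uniformly for $|k-\nu|\le5t/2$,*
$$\Pr\{N^*=k\}=(1+O(\varepsilon))p_k(\nu),\qquad\frac{\Pr\{N^*=k-1\}}{\Pr\{N^*=k\}}=\frac k\nu+O(\varepsilon^2).$$

(b) *For all integers $j$, $\Pr\{N^*=k_\pm+j\}=(1+O(\varepsilon e^{|j|}))p_{k_\pm}(\nu)$.*

(c) *For $k\in\{k_--1,k_-\}$, $F(k,k_+)\le F_\nu(k,k_+)-\gamma p/3$.*

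**Proof.** Apply Lemma 3 with $(N^*,\mathbb EN^*)$ in place of $(S,\mu)$. The deficit is at most $\gamma/\varepsilon$, with equality for $N$. Since $N^*$ is integer-valued, inversion over $[-\pi,\pi]$ is exact. The kernels $1$ and $e^z-1$ give (a). The kernels $1/(1-e^{-z})$ and $1/(1-e^z)$ give the two tails in (c).

For $|j|\le t$, part (b) follows from (a). For $|j|>t$, log-concavity gives $\Pr\{N^*=k_\pm+j\}\le e^{C\varepsilon|j|}\Pr\{N^*=k_\pm\}$, which suffices because $\varepsilon e^{t/2}\ge1$. $\square$

We shall use two known facts about independent Bernoulli variables conditioned on their sum. Their joint law increases stochastically with the sum (Efron [5]). They are also negatively associated (Joag-Dev and Proschan [11]), so the moment generating function of a linear combination with coefficients of one sign is at most that for independent variables with the same marginals. Both facts are also in [2]. Parts (a) and (b) below are estimates of the type introduced by Hájek [8].

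**Lemma 8.** *Condition on $N=k$, where $|k-\nu|\le2t$. Then:*

(a) *$\pi_i:=\mathbb EB_i=q_i+v_i(k/\nu-1+O(\varepsilon^2))$ for $i\in I$;*

(b) *$\mathbb EZ=O(\omega\gamma)$ and $\operatorname{Var}Z\ge\tau^2/2$;*

(c) *$\mathbb Ee^{u(Z-\mathbb EZ)}\le\exp(2u^2\tau^2e^{2|u|\omega})$ for real $u$, and hence $\operatorname{Var}Z\le4\tau^2$;*

(d) *$|\mathbb Ee^{2\pi\mathrm iS}|\le(1+o(1))e^{-c\tau^2}$.*

*If we also condition on $B_i=b$ for one index $i$, then (c) remains true and $\mathbb EZ=r_i(b-q_i)+O(\omega\gamma+\omega\varepsilon)$.*

**Proof.** In this proof $\Pr$ is unconditional, and superscripts on $N$ mark omitted terms. Part (a) follows from Lemma 7(a) and
$$\frac{\pi_i}{1-\pi_i}=\frac{q_i\Pr\{N^i=k-1\}}{(1-q_i)\Pr\{N^i=k\}}.$$

For (b), note that $\Pr\{N=k-1\}=(1+O(\varepsilon q_i))\Pr\{N^i=k-1\}$. Therefore $\pi_i=\varrho q_i+O(\varepsilon q_i^2)$, where $\varrho=\Pr\{N=k-1\}/\Pr\{N=k\}=1+O(\varepsilon)$. The bound on $\mathbb EZ$ follows, because $\sum_Ir_iq_i=\sum_Ir_iq_i^2$ by the choice of $w$.

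For distinct $i,j\in I$, write $a_l=\Pr\{N^{ij}=l\}$. Newton's inequality $a_ka_{k-2}\le(1-1/k)a_{k-1}^2$ gives
$$-\operatorname{Cov}(B_i,B_j)=v_iv_j\frac{a_{k-1}^2-a_ka_{k-2}}{\Pr\{N=k\}^2}\ge(1-o(1))\frac{v_iv_j}k.$$
Since $N$ is fixed,
$$\operatorname{Var}\sum_Ir_iB_i=-\sum_{i<j}(r_i-r_j)^2\operatorname{Cov}(B_i,B_j)\ge(1-o(1))\frac Vk\sum_Ir_i^2v_i.$$
The terms outside $I$ are independent of these, which proves (b).

For (c), separate positive and negative $r_i$ by the Cauchy–Schwarz inequality. Negative association then gives the bound $\prod_i(\mathbb Ee^{2ur_i(B_i-\mathbb EB_i)})^{1/2}$. Now use $e^y\le1+y+y^2e^{|y|}/2$ and $\operatorname{Var}B_i\le2v_i$.

For (d), tilt the unconditional law by $(k/\nu)^N$. The conditional law is unchanged, and the variances become $\tilde v_i\sim v_i$. By Lemmas 2 and 7(a), the event $N=k$ now has probability $\sim(2\pi\mu)^{-1/2}$. Fourier inversion gives
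$$|\widetilde{\mathbb E}[e^{2\pi\mathrm iS};N=k]|\le\int_0^1e^{-\Sigma(x)}dx,\qquad\Sigma(x)=\sum_i\tilde v_i\big(1-\cos2\pi(w_i-x\chi_i)\big).$$
By (4), $\sum_I\tilde v_ie^{2\pi\mathrm iw_i}=V_0e^{2\pi\mathrm ix_0}$ with $V_0\sim\mu$ and $x_0\to1$. Then $\Sigma(x)=\Sigma(x_0)+V_0(1-\cos2\pi(x-x_0))$, so the integral is asymptotic to $e^{-\Sigma(x_0)}(2\pi\mu)^{-1/2}$. Since $|w_i-x_0\chi_i|\le0.6$ and $w$ minimizes $\tau^2$, we have $\Sigma(x_0)\ge c\tau^2$.

For the last assertion, repeat the arguments for the mean and for (c) with the term $i$ omitted. This changes $\sum_Ir_jq_j$ by at most $\omega$. $\square$

By stochastic monotonicity, the conditional laws for consecutive values of $N$ can be coupled so that each step adds one success in $I$. This gives a chain $(S_k)$, where $S_k$ has the law of $S$ given $N=k$, and $\frac12<S_{k+1}-S_k\le1$. Extend it to all integers by unit steps, and set
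$$\kappa_+=\min\{k:S_k\ge\beta\},\qquad\kappa_-=\max\{k:S_k\le\alpha\},\qquad\ell=\kappa_+-\kappa_-,$$
$$X_+=S_{k_+}-\beta,\qquad X_-=\alpha-S_{k_-},\qquad u_\pm=\mathbb EX_\pm,\qquad\eta_\pm=\Pr\{X_\pm<0\}.$$
Then
$$R=\mathbb EF(\kappa_-,\kappa_+),\qquad\ell\ge L,\qquad u_\pm=w|k_\pm-\nu|-t+O(\omega\gamma).\tag{5}$$
The lower bound on the steps gives
$$|\kappa_\pm-k_\pm|\le2|X_\pm|+1,\qquad\kappa_\pm=k_\pm\pm\mathbf 1\{X_\pm<0\}\ \text{ if }|X_\pm|\le\tfrac12.\tag{6}$$

**Lemma 9.** *The quantities $\gamma$, $\tau$, $u_+$ and $\rho\Pr\{\ell>L\}$ tend to 0. Moreover $u_-\to d\ge0$, and $d=0$ if $\lim\rho>1/3$.*

**Proof.** Put $s=\varepsilon V(1-w)=t/w-t+o(1)$ and $J=\lceil\varepsilon^{-3/4}\rceil$. By (6) and Chebyshev's inequality, $|\kappa_\pm-k_\pm|<J$ with probability tending to 1. The sequence $\Gamma_k=k-S_k$ is nondecreasing. For $k,l$ within $2t$ of $\nu$, Lemma 8(a) gives
$$\mathbb E(\Gamma_l-\Gamma_k)=s(l-k)/(\varepsilon\nu)+O(\varepsilon).$$
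Its expected increase is thus $o(1)$ on $[k_\pm-J,k_\pm+J]$, and $2s+o(1)$ on $[k_--J,k_++J]$.

Consider the overshoots $Y_+=S_{\kappa_+}-\beta$ and $Y_-=\alpha-S_{\kappa_-}$, which lie in $[0,1)$. By the preceding paragraph, $Y_\pm-X_\pm\to0$ modulo 1 in probability. Lemma 8(d) yields
$$|\mathbb Ee^{2\pi\mathrm iY_\pm}|\le e^{-c\tau^2}+o(1).\tag{7}$$
Express $P_+\sigma_+$ as a sum over the values $k$ of $N$, and retain only $k=\kappa_+-1$. Since $S_{\kappa_+-1}-\beta+1\ge Y_+$, we get $\sigma_+\ge\mathbb EY_+-o(1)$ from (3) and Lemma 7(a). Likewise $\sigma_-\ge\mathbb EY_--o(1)$.

For the rest of this proof, let $\rho,\vartheta,\varphi,s,\gamma$ denote their limits. Let $\Delta,e_\pm,\zeta$ be the limits of $\varepsilon D$, $\mathbb EY_\pm$ and $\Pr\{\ell>L\}$. Lemmas 4 and 5 give
$$(1+\rho)\Delta/2+e_++\rho e_-\le\vartheta\varphi.\tag{8}$$
The identity $Y_++Y_-=\ell-2t-(\Gamma_{\kappa_+}-\Gamma_{\kappa_-})$ gives
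$$e_++e_-\ge\vartheta+\zeta-2s.\tag{9}$$

Suppose that $\tau\to\infty$. On $[0,1]$ we have
$$y\ge\tfrac14(1-\cos2\pi y)-\tfrac1{2\pi}\sin2\pi y,$$
because the difference vanishes at its only local minima, $0$ and $\frac12$. Hence $e_\pm\ge\frac14$ by (7). Then (8) forces $\Delta=0$, $\vartheta=1$, $\rho\ge\frac13$ and $e_\pm=\frac14$. As $s\le2\Delta$ by (4), this contradicts (9). So $\tau$ is bounded.

It follows that $\sum_I(1-w_i)^2v_i\le\tau^2+V(1-w)^2=O(1)$. Since $D\ge\sum_I[w_iq_i^2+w_i(1-w_i)v_i]$, we obtain $\Delta\ge s+\gamma/2$. Subtracting $\varphi$ times (9) from (8) gives
$$\Big(\frac{1+\rho}2-2\varphi\Big)s+\frac{1+\rho}4\gamma+(1-\varphi)e_++(\rho-\varphi)e_-+\varphi\zeta\le0.$$
Every term is nonnegative, so $\gamma=e_+=\rho\zeta=0$. Also (8) gives $2s\le\vartheta$. If $\rho>\frac13$, then $e_-=0$, and (9) gives $2s=\vartheta$.

Since $e_+=0$, (7) implies $\tau\to0$. Therefore $X_+-u_+\to0$ in probability, and $u_+\to0$ modulo 1. As $|u_+|\le\frac12+o(1)$, we have $u_+\to0$. Finally $u_++u_-=wL-2t+o(1)\to\vartheta-2s$. $\square$

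We now use the Lagrange condition. Suppose that $\omega>0$ and $\tau=o(\omega)$, and choose $i$ with $|r_i|=\omega$. Then $v_i\to0$. Let $b'$ be the likely value of $B_i$, let $b''$ be the other value, and put $y=(b''-b')r_i$.

Construct the chain conditionally on $B_i=b'$ and on $B_i=b''$, still indexed by $N$ and with the same $\alpha,\beta$. Mark the resulting objects with one and two primes. For each fixed $j$, Lemma 8 gives, in probability,
$$S''_{k_++j}-\beta=u_++wj+y+o(\omega),\qquad\alpha-S''_{k_-+j}=u_--wj-y+o(\omega).\tag{10}$$
The same relations hold for $S'$ with $y$ replaced by 0.

By (6) and Lemma 8(c), $\kappa_\pm-k_\pm$ and their primed versions have bounded exponential moments. Also $\Pr\{\kappa_+\le k\}=\Pr\{S\ge\beta\mid N=k\}$, similarly for $\kappa_-$, and $\Pr\{B_i=b'\mid N=k\}\to1$ for $k=k_\pm+O(1)$. Hence
$$\mathbb E\kappa'_\pm-\mathbb E\kappa_\pm\to0.\tag{11}$$

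**Lemma 10.** *In the situation just described,*
$$(1-\rho)\big(\mathbb E\kappa''_+-\mathbb E\kappa'_++y/w\big)+\rho\big(\mathbb E\ell''-\mathbb E\ell'\big)=O(\varepsilon).\tag{12}$$
*In every case $\omega\to0$.*

**Proof.** Lemma 1 gives $\operatorname{Cov}(\mathbf 1_{\mathcal E},N)=\Lambda wV$. Take the chain independent of the $N^j$. The same covariance equals
$$\sum_{j\in I}v_j\big(\Pr\{N^j=\kappa_+-1\}-\Pr\{N^j=\kappa_-\}\big)=Vp(1-\rho+O(\varepsilon)),$$
by Lemma 7(b). Therefore $\Lambda w_i=p(1-\rho)(\chi_i+r_i/w)+O(\varepsilon p)$.

Given $B_i=b$, the count $N$ equals $N^i+b\chi_i$. The conditional form of (5) and Lemma 7(b) show that $\Pr\{\mathcal E\mid B_i=b''\}-\Pr\{\mathcal E\mid B_i=b'\}$ equals
$$p\big[(1-\rho)(b''-b')\chi_i-(\mathbb E\kappa''_+-\mathbb E\kappa'_+)+\rho(\mathbb E\kappa''_--\mathbb E\kappa'_-)+O(\varepsilon)\big].$$
Equating this with $(b''-b')\Lambda w_i$ gives (12).

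Suppose that $\omega$ has a positive limit. Then $\tau=o(\omega)$, and $y\to\bar y$ with $0<|\bar y|\le\frac12$. Since $X_+$ and $Y_+$ tend to 0 in probability, $\Pr\{\kappa_+=k_+\}\to1$. By (10) and (11), the factor multiplying $1-\rho$ in (12) tends to $\mathbf 1\{\bar y<0\}+\bar y>0$. The second term of (12) is at least $-o(1)$, by $\ell''\ge L$, (11) and Lemma 9.

Thus $\rho\to1$, and so $u_-\to0$. But then (10) gives $\Pr\{\ell''=L+1\}\to1$, and the left side of (12) tends to 1. This is a contradiction. $\square$

Let $X$ be any of $X_\pm,X'_\pm,X''_\pm$ whose mean tends to 0. Since $\omega,\tau\to0$, for each fixed $\xi>0$ we have
$$\mathbb E[e^{2|X|};|X|>\xi]=O(\tau^6).\tag{13}$$
Indeed, take $|u|=2+(12/\xi)\ln(1/\tau)$ in Lemma 8(c), whose right side then tends to 1. If $\tau=0$, then $X$ is constant.

If $u_\pm\to0$, then (13) gives
$$\tau^2/2\le\mathbb EX_\pm^2\le\xi\,\mathbb E|X_\pm|+O(\tau^6),\qquad\mathbb E|X_\pm|\le u_\pm+2\xi\eta_\pm+O(\tau^6).$$
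Consequently $u_\pm\ge\tau^2/(3\xi)-2\xi\eta_\pm$.

Let $x_\pm$ solve $x\pm T(x)=k_\pm$, so that $x_\pm=\nu+O(1)$. Since $w\nu=\sum_Iw_iq_i-\sum_Ir_iq_i^2\le\mu+\omega\gamma/\varepsilon$, we have $T(\nu)\le t/w+O(\omega\gamma)$. The maps $x\mapsto x\pm T(x)$ have slopes $1+O(\varepsilon)$, so (5) gives
$$\pm(x_\pm-\nu)\ge u_\pm-C\varepsilon|u_\pm|-C\omega\gamma.\tag{14}$$
As $\xi$ was arbitrary, for every fixed $A>0$ we obtain
$$\pm(x_\pm-\nu)\ge A\tau^2-(\eta_\pm+\gamma)/A\qquad\text{whenever }u_\pm\to0.\tag{15}$$

Put
$$f(x)=F_x(k_-,k_+),\qquad f_1(x)=F_x(k_--1,k_+),\qquad g=\varepsilon(k_++k_-)-L.$$
For $x=\nu+O(1)$, both $f'(x)$ and $f_1'(x)$ equal $p(1-\rho+O(\varepsilon))$, and $f''(x)\sim\varepsilon p(1+\rho)$. Evaluating $T$ at $(k_++k_-)/2$ shows that $x_-\le x_+$ if and only if $g\le0$. In that case $f\le Q$ on $[x_-,x_+]$.

**Lemma 11.** *We have $g>0$. If $\lim\rho\le\frac13$, then for every fixed $A$,*
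$$R\le f(x_+)-\tfrac14p(\gamma+\eta_++A\tau^2)-\eta_-\Pr\{N=k_-\},\tag{16}$$
$$R\le f_1(x_+)-\tfrac14p(\gamma+\eta_++A\tau^2)+(1-\eta_-)\Pr\{N=k_-\}.\tag{17}$$

**Proof.** Put $\phi=|1-\rho|+\varepsilon$ and $\Xi=F(\kappa_-,\kappa_+)-F(k_-,k_+)$. Since $\ell\ge L$, Lemma 7(b) and (6) give
$$\Xi\le F(\kappa_+-L,\kappa_+)-F(k_-,k_+)\le C\phi p\,e^{2|X_+|}.\tag{18}$$

Suppose that $\lim\rho\le\frac13$. On $\{|X_+|\le\frac12\}$, (6) and $\ell\ge L$ give
$$\Xi\le-\tfrac12p\,\mathbf 1\{X_+<0\}-\Pr\{N=k_-\}\mathbf 1\{X_-<0\}.$$
Using (13) and (18) on the complement, we get
$$R\le F(k_-,k_+)-\tfrac12p\eta_+-\eta_-\Pr\{N=k_-\}+O(p\tau^6).$$
Apply Lemma 7(c) either to $F(k_-,k_+)$ or to $F(k_--1,k_+)=F(k_-,k_+)-\Pr\{N=k_-\}$. Then move from $\nu$ to $x_+$ by (15), noting that $f'$ and $f_1'$ lie in $[p/2,2p]$. This proves (16) and (17). If $g\le0$, then (16) gives $R\le Q$, a contradiction.

Now suppose that $\lim\rho>\frac13$ and $g\le0$. Both $u_\pm$ tend to 0. When $|X_+|,|X_-|\le\frac12$, we have
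$$\Xi\le-\tfrac14\phi p\,(\mathbf 1\{X_+<0\}+\mathbf 1\{X_-<0\}).$$
Put $\eta=\gamma+\eta_++\eta_-$. By (13), (18) and Lemma 7(c),
$$R\le f(\nu)-\tfrac14\phi p\eta+O(\phi p\tau^6).$$
If $\eta\le\tau^2$, then $[x_-,x_+]$ contains $\nu\pm\tau^2$ by (15). Convexity gives
$$Q\ge f(\nu)+|f'(\nu)|\tau^2+c\varepsilon p\tau^4\ge f(\nu)+c'\phi p\tau^4\ge R.$$
If $\eta>\tau^2$, then (15) places $\nu$ within $o(\eta)$ of $[x_-,x_+]$, so $Q\ge f(\nu)-o(\phi p\eta)\ge R$. Both cases contradict $R>Q$. $\square$

**Lemma 12.** *We have $\rho=O(\varepsilon)$.*

**Proof.** Suppose that $\rho/\varepsilon\to\infty$. Since $x_+<x_-$, (14) gives
$$u_++u_-\le C\varepsilon(|u_+|+|u_-|)+C\omega\gamma.\tag{19}$$
Hence $d=0$ in Lemma 9. We claim that
$$\eta_++\tau^2=o(\rho),\qquad\eta_-\to0.\tag{20}$$
If $\lim\rho>0$, this follows from (6) and $\Pr\{\ell>L\}\to0$. If $\rho\to0$, put $k_0=\lfloor\mu+t\rfloor$. Then $W_L(k_0)\le Q$, and $g>0$ implies $k_+>k_0$. Lemma 6 gives $f(x_+)=W_L(k_+)\le Q+O(\varepsilon p)$. By (16), $\eta_++\tau^2+\rho\eta_-=O(\varepsilon)$, which proves (20).

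Put $\Omega=\omega+\tau$. If $\Omega=0$, then $X_\pm$ are constants, and they are nonnegative by (20). Then (14) gives $x_-\le x_+$, which is false. So $\Omega>0$.

Since $\eta_\pm\to0$, Cantelli's inequality gives $u_\pm\ge-o(\Omega)$. With (19), this yields $u_\pm=o(\Omega)$. Therefore
$$\mathbb E|X_+|\le u_++2(\eta_+\mathbb EX_+^2)^{1/2}=o(\Omega).$$
Lemma 8(c) with $u=\pm1/\Omega$ gives $\mathbb EX_+^4=O(\Omega^4)$. By Hölder's inequality, $\tau^2/2\le\mathbb EX_+^2=o(\Omega^2)$. Thus $\tau$ and $u_\pm$ are $o(\omega)$, and (12) applies.

By (10), $\mathbb E\ell''=L+1+o(1)$. By (11) and (20), $\mathbb E\ell'=L+o(1)$. The second term of (12) is therefore $(1+o(1))\rho$.

The first term is at least $-o(\rho)$. This is clear if $\rho\to1$, so assume $\lim\rho<1$. If $y<0$, the factor multiplying $1-\rho$ tends to 1. If $y>0$, then (6) and (13) give
$$\mathbb E\kappa''_+\ge k_+-O(\tau^6),\qquad\mathbb E\kappa'_+\le k_++2\eta_++O(\tau^6),$$
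and (20) applies. Hence (12) gives $\rho=O(\varepsilon)$, a contradiction. $\square$

**Lemma 13.** *If $\gamma=O(g)$, then $1-\eta_-\le\eta_++C\gamma+C\varepsilon\tau^2/g^2$.*

**Proof.** Draw $(B_i)$ given $N=k$, where $k_-<k\le k_+$, and delete one uniformly chosen success in $I$. The result has density $U/\mathbb EU$ with respect to the law given $N=k-1$, where
$$U=\sum_I\frac{q_i}{1-q_i}(1-B_i).$$
Under that law, Lemma 8(a) gives $\mathbb EU\sim\nu$ and $\mathbb E|U-\mathbb EU|\le4\sum_Iq_i^2$. Each deletion therefore costs $O(\gamma/t)$ in total variation. If $S^\circ$ is obtained from $S_{k_+}$ by $L$ such deletions, then
$$1-\eta_-=\Pr\{S_{k_-}\le\alpha\}\le\Pr\{S^\circ\le\alpha\}+C\gamma.$$

With probability $1-\eta_+$ we have $S_{k_+}\ge\beta$. Given any such configuration, the mean of $S^\circ$ is at least
$$\frac{\beta k_-}{k_+}=\alpha+\frac{t(k_++k_-)-mL}{k_+}\ge\alpha+\frac g2.$$
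The fluctuation of $S^\circ$ about this conditional mean is, up to sign, that of the sum of the deleted $r_i$.

At most $4\gamma/\varepsilon$ indices in $I$ have $q_i>\frac12$. Except with probability $O(\gamma)$, none of them is deleted. Their contribution to the conditional mean of the deleted sum is $O(\omega\gamma)=o(g)$.

The other indices contribute a conditional variance of at most $(L/k_+)\sum_{i\in I,\,q_i\le1/2}r_i^2B_i$. Its expectation is $O(\varepsilon\tau^2)$. Chebyshev's inequality completes the proof. $\square$

We can now finish the proof of Theorem 1. If $e^{-\varepsilon^3\mu/3}/\varepsilon\to\infty$, then $\varepsilon^5\mu\to0$, and (2) gives $\rho/\varepsilon\to\infty$. This contradicts Lemma 12.

Otherwise (ii) fails. Taking $j=k_++k_-$ and using Lemma 11, we get $g\ge\min\{\varepsilon,e^{-\varepsilon^3\mu/6}\}$. By (2) and Lemma 12,
$$\rho=O(g),\qquad\rho\varepsilon=O(g^2).$$
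Lemma 9 and (5) give $2T(x_+)\le2t/w+o(1)\le L+o(1)$. Hence $x_+-T(x_+)\ge k_--1$, and so $f_1(x_+)\le Q<R$. By (17), for every fixed $A$,
$$\gamma+\eta_++A\tau^2<8\rho(1-\eta_-).$$
In particular $\gamma=O(g)$. By Lemma 13, the right side is at most $o(1)(\gamma+\eta_+)+C\tau^2$, with $C$ independent of $A$. Taking $A>C$ gives a contradiction. $\square$

## B Proof of Theorem 2

Put $\varepsilon=\varepsilon_r$ and $\mu=n_P\varepsilon_a/\varepsilon$, so that $Q(\mu,\varepsilon)<\delta$. For $n\ge n_P$, the error probability in (1) is at most $M(\mu,\varepsilon)$. It therefore suffices to prove $M(\mu,\varepsilon)=Q(\mu,\varepsilon)$.

Choose $c_0>0$ such that a standard normal variable exceeds $\sqrt{c_0}$ in absolute value with probability greater than $\delta_0$. If $\mu<x:=c_0/\varepsilon^2$, then $Q\ge\Pr\{|K_x-x|\ge\sqrt{c_0x}\}>\delta_0$ for small $\varepsilon$. Hence $\varepsilon^2\mu\ge c_0$, and Theorem 1 applies.

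In case (a), we use Bernstein's inequality, which gives for every $\mu'>0$
$$Q(\mu',\varepsilon)\le2\exp\big(-\varepsilon^2\mu'/(2+\varepsilon)\big).\tag{21}$$
By the minimality of $n_P$, we have $\varepsilon^2\mu\le(2+\varepsilon)\ln(2/\delta)+\varepsilon$. For $C\ge1$ and small $\varepsilon$, this implies $e^{-\varepsilon^3\mu/3}\ge C\varepsilon/2$. So (i) fails once $C>2C_0$.

In case (b), the number $j\varepsilon-\lceil2\varepsilon\mu\rceil$ is an integer multiple of $\varepsilon$. So (ii) fails.

In case (c), note that (ii) implies $2\mu<j\le2\mu+2/\varepsilon$ and
$$0<\varepsilon-\lceil2\varepsilon\mu\rceil/j<e^{-\varepsilon^3\mu/6}.$$
As $\varepsilon$ is not a Liouville number, this is impossible for all $\mu$ beyond some $\mu_1(\varepsilon)$. The function $Q$ is positive and nonincreasing in $\mu$, so $\delta\le Q(\mu_1,\varepsilon)$ forces $\mu>\mu_1$. $\square$

## C Proof of Theorem 4

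The construction perturbs the jump sizes of a Poisson law that has an atom at one end of the margin and narrowly misses having one at the other.

**Lemma 14.** *There is $\varepsilon_1>0$ with the following property. Let $0<k_-<k_+$ be integers, and put*
$$x_0=\frac{k_++k_-}2,\qquad\varepsilon_*=\frac{k_+-k_-}{k_++k_-},\qquad\mu=x_0-\frac14.$$
*Suppose that $\varepsilon_*<\varepsilon_1$ and $e^{-\varepsilon_*^3\mu/3}\le\varepsilon_*/8$. Then some sum $S$ of two independent Poisson variables with weights in $(0,1)$ has mean $\mu$ and satisfies*
$$\Pr\{|S-\mu|\ge\varepsilon\mu\}>Q(\mu,\varepsilon)$$
*for all $\varepsilon>\varepsilon_*$ close enough to $\varepsilon_*$.*

**Proof.** We first show that $Q\le W_{L+1}(k_+)$ when $\varepsilon_*$ is small and $0<\varepsilon-\varepsilon_*\le\varepsilon_*^2/x_0$. Consider any sequence of such data with $\varepsilon_*\to0$. Then
$$L=k_+-k_-,\qquad\lfloor\mu+t\rfloor=k_+-1,\qquad x(k_+)-x(k_+-1)=1-\varepsilon/4+O(\varepsilon^2).$$
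Also $P_-\le\varepsilon P_+/8$ by (2).

Let $x$ attain $Q$. Lemma 5, applied to $\min(1,\mu/x)K_x$, gives $x=\mu+O(1/\varepsilon)$. Put $k=\lceil x+T(x)\rceil$. Then $\lfloor x-T(x)\rfloor\le k-L$. The inequality is strict if $k\ge k_+$, because equality would imply $\varepsilon(2k-L)\le L$.

For $l\in\{L,L+1\}$, the function $y\mapsto F_y(k-l,k)$ increases on $[x,x(k)]$. So $Q\le W_L(k)$ if $k<k_+$, and $Q\le W_{L+1}(k)$ otherwise. By Lemma 6,
$$Q\le\max\{W_L(k_+-1),\,W_{L+1}(k_+)\}.$$
The same lemma and (3) give
$$W_{L+1}(k_+)-W_L(k_+-1)=(\tfrac14+o(1))\varepsilon P_+-(1+o(1))P_->0.$$
This proves the assertion. With $k_\pm$ now fixed, we conclude that
$$\limsup_{\varepsilon\downarrow\varepsilon_*}Q(\mu,\varepsilon)\le Q_*:=F_{x_0}(k_--1,k_+).$$

Put $h=\mu/x_0<1$, so that $\mu(1\pm\varepsilon_*)=hk_\pm$. Let $S$ be compound Poisson with mean $\mu$, each jump being $h(1-\xi)$ with probability $q$ and $h(1+k_+\xi)$ otherwise. For small $\xi>0$, both jump sizes lie in $(0,1)$, and:

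- $S>hk_+$ if there are more than $k_+$ jumps, or exactly $k_+$ jumps that are not all small;
- $S<hk_-$ if there are fewer than $k_-$ jumps, or exactly $k_-$ jumps that are all small.

The expected number of jumps tends to $x_0$ as $\xi\downarrow0$. Hence
$$\liminf_{\xi\downarrow0}\Pr\{|S-\mu|>\varepsilon_*\mu\}\ge Q_*+p_{k_-}(x_0)q^{k_-}-p_{k_+}(x_0)q^{k_+}.$$
Since $k_-<k_+$, this exceeds $Q_*$ for small $q$. Fix such a $q$, then a small $\xi$, and let $\varepsilon\downarrow\varepsilon_*$. $\square$

Given $\mu,\varepsilon,S$ as in Lemma 14, choose $\delta\in(Q,2Q]$ no larger than the error probability of $S$. Choose an integer $n>\varepsilon\mu$, and put $\varepsilon_r=\varepsilon$ and $\varepsilon_a=\varepsilon\mu/n$. Then $n_P\le n$.

Write $S$ as a sum of $n_P$ independent copies of a variable of the same two-weight form. Since $n_P\varepsilon_a\le\varepsilon\mu$, the margin for this sum is $\varepsilon\mu$, and (1) fails. So $(\varepsilon,\delta)$ is exceptional. By (3) and (21), after decreasing $\varepsilon_1$ if necessary,
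$$\frac{e^{-\varepsilon^2\mu/2}}{2\sqrt{2\pi\mu}}\le\frac{P_+}2\le\delta\le4e^{-\varepsilon^2\mu/3}.\tag{22}$$

For part (a), take $k_\pm=l(j\pm1)$, where $l$ is the least integer for which $\mu\ge3j^3\ln(8j)$. Then $\varepsilon_*=1/j$ and $\mu\le3j^3\ln(8j)+j$. For large $j$, (22) gives the stated bounds on $\delta$.

For part (b), note that every rational number in $(0,\varepsilon_1)$ equals $\varepsilon_*$ for arbitrarily large pairs $k_\pm$. Fix a positive integer $j$. By Lemma 14 and (22), the margins belonging to an exceptional pair with $\delta<1/j$ include an open interval immediately to the right of each such rational. They therefore contain a dense open subset of $(0,\varepsilon_1)$. Intersecting over $j$ and applying Baire's theorem completes the proof. $\square$
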